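# Short Proofs of the Learning Guarantees for Sparse and Stochastic Kernel SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cotter's thesis *Stochastic Optimization for Machine Learning* states that a kernel SVM can be reduced to $O(\|u\|^2)$ support vectors while retaining its optimistic learning guarantee against a reference classifier $u$. We prove it in three short paragraphs from one elementary tail inequality, which we also prove. With the same inequality and a Gaussian shift we obtain the uniform version of the theorem, with $\log n$ in place of $\log^3 n$, and the thesis's guarantee for the Stochastic Batch Perceptron. All constants are explicit, and no result from learning theory or optimization is assumed.

## 1 Overview

Suppose that some classifier $u$ has norm $R$ and expected hinge loss $L^*$. Cotter's thesis [1], based on work with Shalev-Shwartz and Srebro [2, 3], shows that

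$$n=\tilde O\left(\frac{L^*+\epsilon}{\epsilon}\cdot\frac{R^2}{\epsilon}\log\frac1\delta\right)\tag{1}$$

examples suffice to learn a predictor with $O(R^2)$ support vectors and error $L^*+O(\epsilon)$. The thesis calls this its main theorem and gives two versions: Theorem 3.10, for a specific procedure, and Theorem 3.9, which is uniform over approximate solutions. Its other principal result on SVMs is Theorem 2.10, on the runtime of the Stochastic Batch Perceptron (SBP). We will prove all three, with the algorithms unchanged.

Two observations shorten the proofs. The first is that the *square root* of an empirical loss has fluctuations of order at most $1/\sqrt n$, whatever its mean. On this scale, optimistic bounds combine by the triangle inequality, with no variance estimates or quadratic inequalities to solve. The second is that the hinge loss is *linear* near zero, where it touches the 0/1 loss, so small centered noise costs nothing there. This removes the local Rademacher complexities and chaining on which Theorems 2.10 and 3.9 previously rested.

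Section 2 sets up the square-root scale, and Sections 3 and 4 state the results. Section 5 discusses earlier work, and Section 6 contains the proofs. For the main theorem, only Lemma 1 and Theorem 2 are needed.

## 2 Setup

Let $\Phi$ be a feature map into a separable Hilbert space $\mathcal H$. We represent a labeled example by $z=y\Phi(x)$, and assume that $\|z\|\le1$. The training examples $z_1,\dots,z_n$ are i.i.d. For a loss $\ell$, write

$$\mathcal L_\ell(w)=\mathbb E\,\ell(\langle w,z\rangle),\qquad \hat{\mathcal L}_\ell(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle).$$

The losses of interest are

$$\ell_{0/1}(c)=\mathbf 1\{c\le0\},\qquad \ell_{\rm hinge}(c)=(1-c)_+,\qquad \ell_{\rm slant}(c)=\min\{1,(\tfrac12-c)_+\}.$$

Throughout, $u\in\mathcal H$ is arbitrary, $R=\|u\|$, $L^*=\mathcal L_{\rm hinge}(u)$, $0<\epsilon\le1$ and $0<\delta\le1/e$.

### 2.1 The Square-root Scale

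Our one concentration tool is a form of Okamoto's inequality [4].

**Lemma 1.** *Let $X_1,\dots,X_m\in[0,1]$ each have conditional mean $\mu$ given its predecessors, where $\mu$ is a constant. Put $X=\sum_jX_j$ and $M=m\mu$. For $t\ge0$, each of the events $\sqrt X>\sqrt M+t$ and $\sqrt X<\sqrt M-t$ has probability at most $e^{-t^2}$.*

*Proof.* In Section 6.1.

On this scale, accuracy $\epsilon$ corresponds to the distance

$$\rho=\frac{\epsilon}{\sqrt{L^*+\epsilon}}.$$

Indeed, for $a\ge1$ we have $\rho\sqrt{L^*+a\epsilon}\le\sqrt a\,\epsilon$ and $\rho^2\le\epsilon$, so

$$\big(\sqrt{L^*+a\epsilon}+\rho\big)^2\le L^*+(1+\sqrt a)^2\epsilon.\tag{2}$$

The hinge losses of $u$ lie in $[0,1+R]$. Divide them by $1+R$ and apply Lemma 1. If $n\ge9\rho^{-2}(1+R)\log\frac1\delta$, then with probability at least $1-\delta$,

$$\hat{\mathcal L}_{\rm hinge}(u)\le\big(\sqrt{L^*}+\rho/3\big)^2\le L^*+\epsilon.\tag{3}$$

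## 3 Sparse SVMs

### 3.1 The Procedure

The procedure of [1, Section 3.3.5] has three steps.

1. Use any SVM solver to find $w$ with $\|w\|\le B$ and $\hat{\mathcal L}_{\rm hinge}(w)\le\hat{\mathcal L}_{\rm hinge}(u)+b\epsilon$. Set $h_i=\min\{1,\langle w,z_i\rangle\}$.
2. Start from $\tilde w=0$. While
$$f(\tilde w)=\max_{i:\,h_i>0}\big(h_i-\langle\tilde w,z_i\rangle\big)$$
exceeds $\frac12$, add $\frac12z_i$ to $\tilde w$ for a maximizing index $i$. An empty maximum is $-\infty$.
3. Predict with the sign of $\langle\tilde w,\Phi(x)\rangle+Z$, where $Z$ is uniform on $[-\frac12,\frac12]$.

Averaging over $Z$ shows that the 0/1 error of this predictor is $\mathcal L_{\rm slant}(\tilde w)$. Also, since $\ell_{\rm hinge}(\langle w,z_i\rangle)=1-h_i$,

$$\ell_{\rm slant}(c)\le\ell_{\rm hinge}(\langle w,z_i\rangle)\quad\text{whenever } h_i\le0\text{ or }c\ge h_i-\tfrac12.\tag{4}$$

### 3.2 Generalization Guarantee: Counting

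**Theorem 2 (main theorem).** *Fix $B\ge R$ and $b\ge0$, let $k=\lfloor4B^2\rfloor$, and suppose that*

$$n\ge9\,\frac{L^*+\epsilon}{\epsilon^2}\Big(k\log 3n+(1+R)\log\frac1\delta\Big).$$

*With probability at least $1-2\delta$, the following holds for every $w$ allowed in Step 1. Step 2 stops after at most $k$ updates, so $\tilde w$ has at most $k$ support vectors, and the predictor of Step 3 has error*

$$\mathcal L_{\rm slant}(\tilde w)\le L^*+\big(1+\sqrt{1+b}\,\big)^2\epsilon.$$

*Proof.* In Section 6.2.

Taking $B=O(R)$ and $b=O(1)$ gives Theorem 3.10 of [1]. If $B\ge\frac12$, then $1+R\le6B^2$, so the required sample size is that of Equation 1. If $B<\frac12$, no condition on $n$ is needed: Step 2 makes no update, and the error is $\frac12\le1-R\le L^*$.

### 3.3 Generalization Guarantee: Noise

Counting does not apply to dense vectors, so for these we perturb the margin. Let $N$ be a centered Gaussian of variance $\sigma^2=1/(288\log2n)$, and let $\zeta=N\cdot\mathbf 1\{|N|\le\frac1{12}\}$. Then $\mathbb E\zeta=0$ and $|\zeta|\le\frac1{12}$. Define

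$$\beta(w)=27\sqrt{\frac{\|w\|^2\log2n+\log(2/\delta)}{n}}.$$

**Lemma 3.** *Let $\ell:\mathbb R\to[0,2]$ be measurable, and let $\psi(c)=\mathbb E\,\ell(c+\zeta)$. With probability at least $1-\delta$, every $w\in\mathcal H$ satisfies*

$$\sqrt{\mathcal L_\psi(w)}\le\sqrt{\hat{\mathcal L}_\psi(w)}+\beta(w).$$

*Proof.* In Section 6.3.

Two choices of $\ell$ give the uniform bounds.

**Theorem 4.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For all $w,\tilde w\in\mathcal H$ with $f(\tilde w)\le\frac13$, where $f$ is defined from $w$ as above,*
$$\sqrt{\mathcal L_{\rm slant}(\tilde w)}\le\sqrt{\hat{\mathcal L}_{\rm hinge}(w)}+\beta(\tilde w).$$

*(b) For all $w\in\mathcal H$,*
$$\sqrt{\mathcal L_{0/1}(w)}\le\sqrt{\hat{\mathcal L}_{\rm hinge}(w)}+\beta(w).$$

*Proof.* In Section 6.4.

Squaring part (a) and restricting to $\|\tilde w\|\le\|w\|\le R$ gives Theorem 3.9 of [1], with $\log n$ replacing $\log^3n$. Part (b) supplies the generalization step for the SBP.

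## 4 The Stochastic Batch Perceptron

Given $\nu>0$, the *water level* $\gamma(w)$ is the unique solution of

$$\sum_{i=1}^n\big(\gamma-\langle w,z_i\rangle\big)_+=n\nu.$$

The set $A(w)=\{i:\langle w,z_i\rangle<\gamma(w)\}$ is nonempty. Starting from $w_0=0$, the SBP draws $i_t$ uniformly from $A(w_{t-1})$ and sets

$$w_t=\mathcal P\Big(w_{t-1}+\frac{z_{i_t}}{r\sqrt t}\Big).$$

Here $\mathcal P$ projects onto the unit ball, and $r\in(0,1]$ is any upper bound on the $\|z_i\|$, which covers both step sizes appearing in [1]. The output is $\bar w/\gamma(\bar w)$, where $\bar w=\frac1T\sum_{t=1}^Tw_t$. It has at most $T$ support vectors and costs $O(nT)$ kernel evaluations.

**Theorem 5.** *Let $R\ge1$ and $\nu=(L^*+\epsilon)/R$, and suppose that*

$$T\ge576\Big(\frac{L^*+2\epsilon}{\epsilon}\Big)^2R^2\log\frac1\delta,\qquad n\ge3000\,\frac{L^*+\epsilon}{\epsilon^2}\Big(R^2\log2n+R\log\frac1\delta\Big).$$

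*With probability at least $1-3\delta$, the output $w$ satisfies $\mathcal L_{0/1}(w)\le L^*+6\epsilon$.*

*Proof.* In Section 6.5.

Rescaling $\epsilon$ and $\delta$ gives Theorem 2.10 of [1]: error $L^*+\epsilon$ is reached with

$$\#K=\tilde O\left(\Big(\frac{L^*+\epsilon}{\epsilon}\Big)^3\frac{R^4}{\epsilon}\log^2\frac1\delta\right),\qquad \#S=O\left(\Big(\frac{L^*+\epsilon}{\epsilon}\Big)^2R^2\log\frac1\delta\right)$$

kernel evaluations and support vectors, respectively.

The assumption $R\ge1$ loses nothing. We may assume $L^*+\epsilon<1$, since otherwise the guarantee is vacuous, and then $R>0$. If $R<1$, replace $(u,\epsilon)$ by $(u/R,\epsilon/R)$. The hinge loss is linear on $[-1,1]$, so this divides $1-(L^*+\epsilon)$ by $R$. Thus $L^*+\epsilon$ decreases while $R/\epsilon$ is unchanged, and the error and both cost bounds only improve.

## 5 Relationship to Other Proofs

| Result of [1] | Ingredients there | Ingredients here, all proved |
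|---|---|---|
| Theorem 3.10 | Subgradient convergence theorem, Bernstein's inequality in direct and inverted form, a compression theorem | One squared distance, Lemma 1, a union bound |
| Theorem 3.9 | Smooth-loss theorem of [5] | Lemma 1, a Gaussian shift |
| Theorem 2.10 | Smooth-loss theorem, Bernstein's inequality, minimax supergradients, a rescaling lemma, regret and online-to-batch bounds | Lemma 1, the same shift, a telescoping sum |

### 5.1 Compression

The proof of Theorem 2 keeps the outline of [1, 3]: the output is a short sum, and there are few short sums. The counting idea is Littlestone and Warmuth's [6], and the distance argument is the classical one for the Perceptron [7].

The simplification lies in the estimates. In [1], an inverted Bernstein bound involves the held-out loss in two terms, and three further estimates convert it into a bound on the full sample. On the square-root scale, discarding $k$ examples simply adds $\sqrt k$. Square-root generalization bounds also appear, for Gaussian data, in [8]. Stable compression [9] avoids the factor $\log n$, but an arbitrary solver in Step 1 need not be stable.

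### 5.2 Smooth Losses and PAC-Bayes

The theorem of Srebro, Sridharan and Tewari [5] covers general hypothesis classes, which Lemma 3 does not. Its proof passes through local Rademacher complexities, Dudley's integral and fat-shattering dimensions.

Lemma 3 is a PAC-Bayes argument. The Gaussian shift is due to Langford and Shawe-Taylor [10] and McAllester [11], and the closest short proof we know is that of Biggs and Guedj [12]. The margin bounds of [11, 12], like the tight bound of [13], involve the fraction of training margins below a threshold $\theta$. Comparing that fraction with the hinge loss costs a factor $1/(1-\theta)$, while the complexity term grows as $\theta^{-2}$. No single threshold therefore gives Equation 1 by this comparison.

Our addition is to choose a loss that is linear near zero, which keeps the coefficient of the hinge loss equal to one. PAC-Bayes bounds for the globally linear loss appear in [14].

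### 5.3 Optimization

The objective behind the SBP, and the final rescaling, come from Hazan, Koren and Srebro [15]. The telescoping sum is Zinkevich's [16], and the martingale step follows [17]. We write these steps out, and replace the minimax analysis of [1] by the single inequality in Equation 6.

## 6 Proofs

### 6.1 Proof of Lemma 1

Assume $M>0$, since otherwise $X=0$ almost surely. For $\theta>0$ and $x\in[0,1]$, convexity gives $\theta^x\le1+(\theta-1)x$. Conditioning successively, $\mathbb E\,\theta^X\le e^{M(\theta-1)}$.

Given $s>0$, take $\theta=\sqrt{s/M}$. If $X\ge s\ge M$ or $X\le s\le M$, then $\theta^X\ge\theta^s$. By Markov's inequality and $1/\theta\le e^{1/\theta-1}$, this has probability at most

$$\theta^{-s}e^{M(\theta-1)}\le e^{s(1/\theta-1)+M(\theta-1)}=e^{-(\sqrt s-\sqrt M)^2}.$$

Set $\sqrt s=\sqrt M\pm t$. The lower event is empty when $t\ge\sqrt M$. ∎

### 6.2 Proof of Theorem 2

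When Step 2 updates on index $i$, we have $\langle w-\tilde w,z_i\rangle\ge h_i-\langle\tilde w,z_i\rangle>\frac12$. Hence

$$\|w-\tilde w-\tfrac12z_i\|^2=\|w-\tilde w\|^2-\langle w-\tilde w,z_i\rangle+\tfrac14\|z_i\|^2<\|w-\tilde w\|^2-\tfrac14.$$

The squared distance is initially at most $B^2$, so there are at most $k$ updates. Setting $z_0=0$, the output is therefore one of the vectors $v_I=\frac12(z_{i_1}+\dots+z_{i_k})$, where $I=(i_1,\dots,i_k)\in\{0,\dots,n\}^k$.

Let $t=\sqrt{k\log3n+\log(1/\delta)}$. Fix $I$ and condition on the examples it names. This fixes $v_I$ and leaves at least $n-k$ independent examples. The total slant-loss of $v_I$ on them is at most $n\hat{\mathcal L}_{\rm slant}(v_I)$, and has mean at least $n\mathcal L_{\rm slant}(v_I)-k$. By Lemma 1, except with probability $e^{-t^2}$,

$$\sqrt{n\mathcal L_{\rm slant}(v_I)}\le\sqrt{n\hat{\mathcal L}_{\rm slant}(v_I)}+t+\sqrt k.$$

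Since $(n+1)^ke^{-t^2}\le\delta$, this holds for all $I$ at once with probability at least $1-\delta$.

Suppose that Equation 3 also holds. Our assumption on $n$ gives $t+\sqrt k\le2t\le\rho\sqrt n$. The stopping rule and Equation 4 give $\hat{\mathcal L}_{\rm slant}(\tilde w)\le\hat{\mathcal L}_{\rm hinge}(w)$. Therefore

$$\sqrt{\mathcal L_{\rm slant}(\tilde w)}\le\sqrt{\hat{\mathcal L}_{\rm hinge}(w)}+\rho\le\sqrt{L^*+(1+b)\epsilon}+\rho,$$

and Equation 2 completes the proof. ∎

### 6.3 Proof of Lemma 3

Let $\varphi(c)=\mathbb E\,\ell(c+N)$. We will show that, with probability at least $1-\delta$, for all $w$,

$$\sqrt{n\mathcal L_\varphi(w)}\le\sqrt{n\hat{\mathcal L}_\varphi(w)}+\sqrt{2\|w\|^2/\sigma^2+4\log(2/\delta)}.\tag{5}$$

To see that this suffices, note that $\Pr\{\zeta\ne N\}\le e^{-1/(288\sigma^2)}=1/(2n)$, so $|\varphi-\psi|\le1/n$. Replacing $\varphi$ by $\psi$ thus costs at most $1$ on each side. The last term of Equation 5, plus $2$, is at most $\sqrt n\,\beta(w)$.

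The function $\varphi$ is bounded and continuous, so both sides of Equation 5 are continuous in $w$. It is therefore enough to treat $w$ in the span of the first $d$ vectors of an orthonormal basis, for each $d$: the corresponding events decrease with $d$, so their intersection retains probability $1-\delta$. After projecting $z$ onto this span and appending one coordinate, we may assume that $\mathcal H$ is finite-dimensional and $\|z\|=1$.

Define

$$\Delta(v)=\Big(\sqrt{n\mathcal L_\ell(v)}-\sqrt{n\hat{\mathcal L}_\ell(v)}\Big)_+.$$

For fixed $v$, Lemma 1 applied to $\ell/2$ gives $\Pr\{\Delta(v)^2>2s\}\le e^{-s}$, and hence $\mathbb E\,e^{\Delta(v)^2/4}\le2$. Let $p$ be the density of $G\sim\mathcal N(0,\sigma^2I)$. By Fubini's theorem and Markov's inequality, $\int e^{\Delta(v)^2/4}p(v)\,dv\le2/\delta$ with probability at least $1-\delta$.

Fix such a sample. For any $w$, substitute $v=w+G$ and apply Jensen's inequality:

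$$\frac2\delta\ge\mathbb E_G\exp\Big(\frac{\Delta(w+G)^2}4-\frac{\|w\|^2+2\langle w,G\rangle}{2\sigma^2}\Big)\ge\exp\Big(\frac{\mathbb E_G\,\Delta(w+G)^2}4-\frac{\|w\|^2}{2\sigma^2}\Big).$$

So the $L^2$ norm of $\Delta(w+G)$ is at most the last term of Equation 5. Now take $L^2$ norms over $G$ in

$$\sqrt{n\mathcal L_\ell(w+G)}\le\sqrt{n\hat{\mathcal L}_\ell(w+G)}+\Delta(w+G).$$

Since $\langle G,z\rangle$ is distributed as $N$ for every unit vector $z$, the triangle inequality gives Equation 5. ∎

### 6.4 Proof of Theorem 4

(a) Apply Lemma 3 with $\ell(c)=\ell_{\rm slant}(c-\frac1{12})$. By monotonicity,

$$\ell_{\rm slant}(c)\le\psi(c)\le\ell_{\rm slant}(c-\tfrac16).$$

The first inequality gives $\mathcal L_{\rm slant}(\tilde w)\le\mathcal L_\psi(\tilde w)$. If $f(\tilde w)\le\frac13$, then $\langle\tilde w,z_i\rangle-\frac16\ge h_i-\frac12$ whenever $h_i>0$. The second inequality and Equation 4 then give $\hat{\mathcal L}_\psi(\tilde w)\le\hat{\mathcal L}_{\rm hinge}(w)$.

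(b) Apply Lemma 3 with $\ell(c)=\min\{2,1-c\}\cdot\mathbf 1\{c\le\frac12\}$. Then $\psi$ is nonnegative and nonincreasing, and $\psi(0)=\mathbb E(1-\zeta)=1$, so $\psi\ge\ell_{0/1}$. For $c\le\frac34$ we have $\psi(c)\le\mathbb E(1-c-\zeta)=1-c$, and for $c>\frac34$ we have $\psi(c)=0$. Hence $\psi\le\ell_{\rm hinge}$. ∎

### 6.5 Proof of Theorem 5

For any $v,v'\in\mathcal H$, the definition of the water level gives

$$\sum_{i\in A(v)}\big(\gamma(v')-\langle v',z_i\rangle\big)\le n\nu=\sum_{i\in A(v)}\big(\gamma(v)-\langle v,z_i\rangle\big),$$

that is,

$$\gamma(v')-\gamma(v)\le\frac1{|A(v)|}\sum_{i\in A(v)}\langle v'-v,z_i\rangle.\tag{6}$$

Taking $v=\bar w$ and $v'=w_t$ and averaging over $t$ shows that $\gamma(\bar w)\ge\frac1T\sum_{t=1}^T\gamma(w_t)$.

Fix a sample satisfying Equation 3, and let $u^*=u/R$. Then $\sum_i(1/R-\langle u^*,z_i\rangle)_+\le n\nu$, so $\gamma(u^*)\ge1/R$. For the analysis, run one extra iteration, and put

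$$g_t=\langle u^*-w_t,z_{i_{t+1}}\rangle\in[-2,2],\qquad D_t=\|u^*-w_t\|^2\in[0,4].$$

Projection does not increase the distance to $u^*$, so $D_{t+1}\le D_t-\frac{2g_t}{r\sqrt{t+1}}+\frac1{t+1}$. Rearranging and summing by parts,

$$\sum_{t=1}^Tg_t\le\frac r2\sum_{t=1}^T\Big(\sqrt{t+1}\,(D_t-D_{t+1})+\frac1{\sqrt{t+1}}\Big)\le2\sqrt{T+1}+\sqrt T\le4\sqrt T.$$

Let $\bar g_t=\mathbb E[g_t\mid i_1,\dots,i_t]$. By Equation 6, $\bar g_t\ge1/R-\gamma(w_t)$. The variables $\frac12+\frac18(\bar g_t-g_t)$ lie in $[0,1]$ and have conditional mean $\frac12$. Apply Lemma 1 to them with deviation $\tau=\sqrt{\log(1/\delta)}\in[1,\sqrt T]$. With probability at least $1-\delta$,

$$\sum_{t=1}^T(\bar g_t-g_t)\le8\big(\tau\sqrt{2T}+\tau^2\big)\le20\,\tau\sqrt T.$$

Combining these bounds with the assumption on $T$,

$$\gamma(\bar w)\ge\frac1R-\frac{24\tau}{\sqrt T}\ge\frac1R\cdot\frac{L^*+\epsilon}{L^*+2\epsilon}.$$

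The output $w=\bar w/\gamma(\bar w)$ therefore satisfies $\|w\|\le2R$ and $\hat{\mathcal L}_{\rm hinge}(w)=\nu/\gamma(\bar w)\le L^*+2\epsilon$. Our assumption on $n$ gives $\beta(w)\le\rho$. On the event of Theorem 4(b), Equation 2 now yields

$$\mathcal L_{0/1}(w)\le L^*+(1+\sqrt2)^2\epsilon\le L^*+6\epsilon.$$

We used three events, each failing with probability at most $\delta$. ∎
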